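# IS IT BETTER TO OBSERVE TRUST OR TO HAVE MORE OF IT? A HEAD-START THEOREM FOR ADHERENCE-AWARE ADVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When human trust is hidden, an advisor must infer it from one accept-or-reject bit per step, and this can cost a constant share of the return. We ask how much additional trust makes up for the missing information. In our model, trust level $\theta\le n$ accepts advice with probability $\theta/n$. Executed actions and their outcomes move trust by arbitrary known amounts plus small hidden shocks. We prove that a head start of $O(\sqrt{n\log n})$ levels lets an advisor that sees only responses match one that observes trust at every step, in every task and up to any inverse-polynomial error. This order is optimal. For nondegenerate shocks, the same head start serves all horizons up to about $\exp(n^{1/7})$. The ceiling on trust must also be raised slightly, and we show that this second allowance does have to grow with the horizon.

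## 1 INTRODUCTION

An advisory system acts through a person who may reject its advice and take a fallback action. Good advice anticipates this (Grand-Clément & Pauphilet, 2026; Chen et al., 2024). Anonymous (2026) lets adherence depend on a latent trust state that responds to executed actions, and plans in the resulting belief Markov decision process (MDP).

This formulation suggests two ways to improve such a system. One can measure trust better, or one can be trusted more. We ask for the exchange rate: **how much additional trust is worth as much as observing trust perfectly, whatever the task?**

Accurate filtering does not settle the question. Small estimation errors can add up over a long horizon, and one error can be irreversible. An estimate also cannot simply stand in for the true state, because it moves with the human's responses and so has different dynamics. An independently simulated copy of trust has the right dynamics, but it wanders about $\sqrt H$ levels from the real one in $H$ steps.

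We show that a vanishing increase in adherence is nevertheless enough. The argument rests on a special feature of advice: by recommending the fallback action, the advisor can discard an acceptance and still learn from it. Our contributions are as follows.

- We construct an average of hidden-trust values that satisfies the Bellman inequality of the *observed*-trust problem, up to arbitrarily small inverse-polynomial error.
- We deduce that a one-time increase of $O(\sqrt{\log n/n})$ in acceptance probability, with a slightly higher ceiling, compensates for never observing trust again. No mixing or smoothness of the environment is assumed.
- We prove a matching lower bound. We also show that the increase in the ceiling, unlike the head start, must depend on the horizon.

## 2 RELATED WORK

**Adherence-aware Recommendations.** For static adherence, the optimal return increases with the adherence level (Grand-Clément & Pauphilet, 2026; Chen et al., 2024). The former also show that the static value at level $p$ can be secured when adherence varies adversarially above $p$. That benchmark is the lowest level trust can reach, whereas ours follows trust as it moves. Anonymous (2026), whose interaction model and executed-action values we use, bounds the loss from misestimated beliefs and parameters relative to the optimal *belief-based* policy. We compare with the stronger advisor that observes trust.

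**The Price of Partial Observation.** The fully observed value is a standard upper bound on the partially observed value (Littman et al., 1995). Bozkurt et al. (2026) bound the additive loss of certainty-equivalent policies under smoothness conditions. In our setting the additive gap can be a constant (Theorem 2), so no bound of this form vanishes uniformly over tasks. We instead give the less informed advisor a small extra resource, as Bulow & Klemperer (1996) do for auctions and Kalyanasundaram & Pruhs (2000) do for scheduling. We know of no earlier guarantee of this kind for hidden trust.

**Comparison of Stochastic Processes.** Broman (2007) determines which i.i.d. sequences a two-state hidden Markov process dominates. Our benchmark is a controlled process with a visible state. Lemma 1 adapts the monotonicity argument of Lovejoy (1987). The averaging construction is motivated by garbling (Blackwell, 1953) and intertwining (Rogers & Pitman, 1981). Obtaining an approximate inverse from a polynomial inequality by duality, as in Lemma 2, is in the spirit of Moitra & Saks (2013). The horizon-free bound uses the fact that square-summable perturbations are hard to detect (Kakutani, 1948).

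## 3 PRELIMINARIES

### 3.1 Advice under Dynamic Trust

A *task* consists of finite state and action sets, an initial state, a horizon $H$, a transition kernel $P$, a fallback policy $g$, rewards $R\ge0$, and laws $\nu_{x,u,x'}$ on $\mathbb Z$ for the increments of trust. The total reward along any feasible path of at most $H$ steps is at most $1$. The advisor knows the task.

Trust $\theta_t$ lies in $\{0,\dots,L\}$, where $L\le n$ is the *ceiling*. Step $t$ proceeds as follows.

1. The advisor sees $x_t$ and recommends $u^r_t$, which may equal $g(x_t)$.
2. It observes the response $o_t\sim\mathrm{Bernoulli}(\theta_t/n)$. The executed action $u_t$ is $u_t^r$ if $o_t=1$, and $g(x_t)$ otherwise.
3. The reward is $R(x_t,u_t)$. Then $x_{t+1}\sim P(\cdot\mid x_t,u_t)$ and $\xi_t\sim\nu_{x_t,u_t,x_{t+1}}$ are drawn.
4. If $\theta_t>0$, then $\theta_{t+1}$ is $\theta_t+\xi_t$ clipped to $[0,L]$. Level $0$ is absorbing and represents abandonment of the advisor.

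**Assumption 1 (Small hidden shocks).** Each law $\nu=\nu_{x,u,x'}$ is supported on $\{d-1,d,d+1\}$ for some integer $d=d(x,u,x')$, and is log-concave: $\nu(d)^2\ge\nu(d-1)\nu(d+1)$.

This assumption holds throughout. The *drift* $d$ is unrestricted, so a bad outcome may destroy most of the trust at once. The law of the hidden part may also depend on the action and outcome. A task is *$\lambda$-noisy* if every $\nu_{x,u,x'}$ gives mass at least $\lambda$ to each of two adjacent integers.

### 3.2 Observed and Hidden Trust

For ceiling $L$ and initial trust $\theta$, let $V_L^{\rm obs}(\theta)$ be the optimal expected return when $\theta_t$ is revealed before every recommendation. Let $V_L^{\rm hid}(\theta)$ be the optimum when the advisor knows the initial trust and afterwards sees only states and responses. Clearly $V^{\rm hid}_L(\theta)\le V^{\rm obs}_L(\theta)$.

We compare $V^{\rm hid}_{L'}(\theta')$ with $V^{\rm obs}_L(\theta)$ in the same task. We call $\theta'-\theta$ the *head start* and $L'-L$ the *headroom*.

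## 4 AVERAGING OVER BINOMIAL BELIEFS

### 4.1 Values of Unnormalized Beliefs

Fix the ceiling $L'$. Let $\alpha^\pi_t(x,\theta)\in[0,1]$ be the expected remaining reward of a deterministic hidden-trust policy $\pi$ started at $(t,x,\theta)$. Extend it to $\theta\in\mathbb Z$ by clipping $\theta$ to $[0,L']$. For a finitely supported signed measure $\mu$ on $\mathbb Z$, define

$$U_t(x,\mu)=\max_\pi\sum_\theta\mu(\theta)\,\alpha_t^\pi(x,\theta),$$

$$Q_t(x,\mu,u)=\sum_{x'}P(x'\mid x,u)\big[R(x,u)\mu(\mathbb Z)+U_{t+1}(x',\nu_{x,u,x'}*\mu)\big].$$

As a maximum of linear functionals, $U_t(x,\cdot)$ is sublinear, meaning subadditive and positively homogeneous. It is also $1$-Lipschitz for $\|\cdot\|_1$.

Write $\ell_1(\theta)=\theta/n$ and $\ell_0=1-\ell_1$. Continuation policies can be chosen separately for each response and next state. Hence, for $\mu$ supported on $\{1,\dots,L'\}$,

$$U_t(x,\mu)=\max_uQ_t(x,\ell_1\mu,u)+Q_t(x,\ell_0\mu,g(x)).\tag{1}$$

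### 4.2 The Averaged Value

For an integer *accuracy index* $6\le j\le n^{1/7}$, we use integers $M=M_j=O(j^2n)$ and $\rho=\rho_j=O(j^{3/2}\sqrt{n\log n})$, specified in Appendix A.2. Let $G_y$ be the law of $y-M+\mathrm{Bin}(2M,\frac12)$, and $F_y$ the law of $y-M+\mathrm{Bin}(2M-1,\frac12)$. Comparing binomial coefficients gives

$$G_y=\frac{F_y+F_{y+1}}2,\qquad \ell_1G_y=\frac{(M+y)F_{y+1}-(M-y)F_y}{2n}.\tag{2}$$

The negative coefficient shows that an acceptance shifts the belief further than learning that one of its $2M$ coins landed heads. This surplus of information will pay for the next hidden shock. Define

$$W^j_t(x,z)=\sum_yG_z(y)\,U_t(x,G_y).$$

This is the value of an advisor whose belief is binomial, with a center that is itself randomly placed around $z$.

## 5 THEORETICAL RESULTS

Throughout, $c,C,n_0$ denote positive absolute constants and $n\ge n_0$. All proofs are in Appendix A.

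### 5.1 Properties of the Averaged Value

For probability measures, write $b\preceq b'$ if $b(i)b'(k)\ge b(k)b'(i)$ for all $i<k$. This is the likelihood-ratio order.

**Lemma 1 (Monotonicity).** *If $b\preceq b'$, then $U_t(x,b)\le U_t(x,b')$. In particular, $W^j_t(x,z)$ is nondecreasing in $z$.*

Let $\mathbb E_u$ denote expectation over $x'\sim P(\cdot\mid x,u)$ and $\xi\sim\nu_{x,u,x'}$.

**Proposition 1 (Observed-trust Bellman inequality).** *Suppose $4\rho_j\le z\le L'-4\rho_j$ and $0\le np\le z-4\rho_j$. Then for every $t<H$, state $x$ and action $u$,*

$$\begin{aligned}W^j_t(x,z)\ge{}&p\,\mathbb E_u\big[R(x,u)+W^j_{t+1}(x',z+\xi)\big]\\&+(1-p)\,\mathbb E_{g(x)}\big[R(x,g(x))+W^j_{t+1}(x',z+\xi)\big]-n^{-2j}.\end{aligned}\tag{3}$$

*Moreover, for every integer $z$,*

$$U_t(x,\delta_{z-2\rho_j})-n^{-2j}\le W^j_t(x,z)\le U_t(x,\delta_{z+2\rho_j})+n^{-2j}.\tag{4}$$

In (3), the index $z$ moves exactly like an observed trust level, although $W^j$ is built entirely from hidden-trust values.

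### 5.2 A Head Start Replaces Observation

For $s\ge1$ and a sufficiently large $C$, put

$$\Lambda(s)=C\sqrt{n\log n}\,\Big(1+\frac{\log s}{\log n}\Big)^{3/2}.$$

**Theorem 1 (Head-start theorem).** *Let $\varepsilon\in(0,1)$ and $\log(H/\varepsilon)\le n^{1/7}$. Let $0\le\theta\le L$, $\theta'\le L'\le n$ and $L'-L\ge\Lambda(H/\varepsilon)$. Then a task of horizon $H$ satisfies*

$$V^{\rm hid}_{L'}(\theta')\ \ge\ V^{\rm obs}_L(\theta)-\varepsilon$$

*under either of the following conditions:*

*(a) $\theta'-\theta\ge\Lambda(H/\varepsilon)$;*

*(b) the task is $\lambda$-noisy and $\theta'-\theta\ge\Lambda(1/(\lambda\varepsilon))$.*

Neither bound depends on the numbers of states and actions, and the head start in (b) does not depend on $H$. A longer interaction does call for a larger safety margin. The proof builds that margin gradually, by following a benchmark whose trust drifts downward too slowly for the task to detect.

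**Corollary 1 (Bracketing the belief MDP).** *Let $\log(H/\varepsilon)\le n^{1/7}$ and $k=\lceil\Lambda(H/\varepsilon)\rceil\le\theta\le L$. Then*

$$V^{\rm obs}_{L-k}(\theta-k)-\varepsilon\le V^{\rm hid}_L(\theta)\le V^{\rm obs}_L(\theta).$$

This is immediate from part (a). Both bounds are computed from ordinary MDPs with at most $n+1$ states per environmental state, without planning over beliefs.

### 5.3 Limits of Compensation

**Theorem 2 (Lower bounds).** *Let $\theta=\lfloor n/2\rfloor$ and $L=\theta+\lfloor n/4\rfloor$, and let $k$ be an integer with $\sqrt n\le k\le cn$. There are $\frac14$-noisy tasks with two actions that have the following properties.*

*(a) (Head start.) In one task of horizon at most $2n$, for all $\theta\le\theta'\le\theta+k$ and $L\le L'\le n$,*

$$V^{\rm hid}_{L'}(\theta')\le V_L^{\rm obs}(\theta)-e^{-Ck^2/n}.$$

*(b) (Headroom.) For each integer $r\ge1$, in one task of horizon at most $(r+1)n$, for all $L\le L'\le L+k$ and $0\le\theta'\le L'$,*

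$$V^{\rm hid}_{L'}(\theta')\le V_L^{\rm obs}(\theta)-c\min\{1,\ re^{-Ck^2/n}\}.$$

Taking $k=\lceil\sqrt n\rceil$ shows that, without compensation, hiding trust can cost a constant.

Now fix $a>0$ and $\lambda\in(0,\frac14]$, and set $\varepsilon=n^{-a}$. Given the headroom of Theorem 1, the smallest head start that works for all $\lambda$-noisy tasks is

$$\Theta\big(\sqrt{n\log n}\big)\qquad\text{for every horizon }\ 2n\le H\le\varepsilon\exp(n^{1/7}).$$

The headroom behaves differently. For small $\varepsilon$ and the same horizons, part (b) forces it to be $\Omega\big(\sqrt{n\log(H/(n\varepsilon))}\big)$. This matches Theorem 1 when $n^2\le H/\varepsilon\le n^{O(1)}$.

## 6 CONCLUSION

Perfect observation of trust can be worth a constant share of the return. Yet a vanishing increase in adherence is worth as much in every task, and we have determined its order at inverse-polynomial accuracy.

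The result is asymptotic, with large constants. It assumes that acceptance is linear in trust and independent of the recommendation, that zero trust is absorbing, and that responses are observed even when the fallback is recommended. For constant $\varepsilon$, our bounds on the head start differ by a factor of $\sqrt{\log n}$. We also compare optimal values only, and do not show that the hidden-trust policy can be computed efficiently.

## A PROOFS

### A.1 Lemma 1

By the Cauchy–Binet formula, a stochastic matrix whose $2\times2$ minors are nonnegative preserves $\preceq$. Clipping is such a matrix, so we may assume that $b$ and $b'$ live on $\{0,\dots,L'\}$. Translates of a log-concave law increase in $\preceq$, and $\delta_0$ is the least belief. Hence every trust kernel has nonnegative $2\times2$ minors and preserves $\preceq$.

We use backward induction from $U_H=0$. Let $q_u(b)$ be the optimal value of executing $u$ at $(t,x)$ with post-response belief $b$. By the induction hypothesis and the preceding paragraph, $q_u$ is monotone in $\preceq$.

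Let $p$ be the acceptance probability under $b$, and let $b^o\propto\ell_ob$. If response $o$ is impossible, then $b$ is $\delta_0$ or $\delta_n$, and we set $b^o=b$. Define $p'$ and $b'^o$ likewise. Then $p\le p'$, $b^o\preceq b'^o$ and $b^0\preceq b^1$. In particular,

$$\max_uq_u(b^1)\ge q_{g(x)}(b^1)\ge q_{g(x)}(b^0).$$

Therefore

$$\begin{aligned}U_t(x,b)&=p\max_uq_u(b^1)+(1-p)q_{g(x)}(b^0)\\&\le p'\max_uq_u(b^1)+(1-p')q_{g(x)}(b^0)\le U_t(x,b').\end{aligned}$$

Finally, $W^j_t(x,z)=\sum_iG_0(i)U_t(x,G_{z+i})$ and $G_y\preceq G_{y+1}$, so $W^j_t$ is nondecreasing in $z$. ∎

### A.2 Proposition 1

**Parameters.** For an absolute integer constant $C_0$, chosen at the end, set

$$D=C_0j,\quad B=40D^2,\quad M=4Bn,\quad\eta=n^{-D/4},\quad\rho=\big\lceil\sqrt{M\log(2/\eta)}\big\rceil+B+2.$$

Since $j\le n^{1/7}$, for large $n$ we have $M\le n^2$ and $7D^{3/2}\le n^{1/4}$. By Hoeffding's inequality, $G_y$ has mass at most $\eta$ outside $[y-\rho,y+\rho]$.

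A quantity is *negligible* if it is at most $n^{C}\eta$, where the exponent $C$ is absolute and independent of $C_0$. We write $\mu\approx\mu'$ if $\|\mu-\mu'\|_1$ is negligible. We write $\gtrsim$ for an inequality that holds up to a negligible additive term. A signed measure is *smooth* if it equals $\mathrm{Bin}(M,\frac12)*v'$ with $\|v'\|_1\le n^3$.

**Lemma 2 (One-sided approximate inverse).** *For each probability measure $\nu$ on $\{-1,0,1\}$ there is a signed measure $h=\delta_0+e$, with $e$ supported on $\{-B,\dots,0\}$ and $\|e\|_1\le\frac14$, such that $\nu*h*v\approx v$ for every smooth $v$.*

*Proof.* Give the polynomials of degree less than $D$ the supremum norm on $[-B,0]$. Markov's polynomial inequality states that $\|f'\|\le(2D^2/B)\|f\|=\|f\|/20$. Every point of the interval is within $\frac12$ of an integer, so $\|f\|\le2\max_{i\in\{-B,\dots,0\}}|f(i)|$.

Let $\mathcal Af(y)=\sum_i\nu(i)f(y+i)$. Taylor's formula gives $\|\mathcal A-\mathrm{Id}\|\le\exp(1/20)-1<1/19$, and hence $\|\mathcal A^{-1}-\mathrm{Id}\|\le1/18$. The functional $f\mapsto(\mathcal A^{-1}f)(0)-f(0)$ therefore has norm at most $1/9$ with respect to the maximum over $\{-B,\dots,0\}$. By Hahn–Banach, a signed measure $e$ on this set with $\|e\|_1\le1/9$ represents it.

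Applying this representation to $\mathcal Af$ gives $\sum_i(\nu*h)(i)f(i)=f(0)$. Thus all moments of $\nu*h-\delta_0$ of order less than $D$ vanish. This measure has norm at most $3$ and lives on $B+3$ consecutive integers. Taking partial sums $D$ times yields

$$\nu*h-\delta_0=(\delta_0-\delta_1)^{*D}*e',\qquad\|e'\|_1\le3(B+3)^D.$$

The law $\mathrm{Bin}(m,\frac12)$ is unimodal with largest atom at most $m^{-1/2}$, so $\|(\delta_0-\delta_1)*\mathrm{Bin}(m,\frac12)\|_1\le2m^{-1/2}$. Split $\mathrm{Bin}(M,\frac12)$ into $D$ factors with $m=160Dn$. For smooth $v$ we obtain

$$\|\nu*h*v-v\|_1\le3n^3\Big(\frac{2(B+3)}{\sqrt{160Dn}}\Big)^D\le3n^3\Big(\frac{7D^{3/2}}{\sqrt n}\Big)^D\le3n^3\eta.\qquad∎$$

**Response weights.** Fix $4\rho\le z\le n-4\rho$. Put $w=G_z$ and $I=\{z-\rho,\dots,z+\rho+1\}$, and define

$$w^+(i)=\frac{w(i-1)+w(i)}2,\qquad(Tw)(i)=\frac{(M+i-1)w(i-1)-(M-i)w(i)}{2n}.$$

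Let $w_1=Tw$ and $w_0=w^+-w_1$. By (2),

$$\sum_yw(y)\,\ell_oG_y=\sum_iw_o(i)F_i\qquad(o=0,1).$$

This identity determines $w_o$, because the $F_i$ are linearly independent. The measures $w^+,w_0,w_1$ are smooth, by (2) applied to $G_z$, and their restrictions to the complement of $I$ have negligible norm.

Put $\tau=(i-z+M)/(2M+1)$, which lies in $[0,1]$ on the support of $w^+$. Then $w(i-1)=2\tau w^+(i)$ and $w(i)=2(1-\tau)w^+(i)$. Substitution gives

$$n\,w_1(i)=(2i-z-2\tau)\,w^+(i).\tag{5}$$

**Lemma 3 (A response pays for a shock).** *For $o\in\{0,1\}$ there is a linear map $K_o$, with values in the signed measures on $\{0,\dots,n\}$, such that $K_ow_o\approx w$ and the following holds. Let $v$ be smooth, nonnegative on $I$, and of negligible norm outside $I$. Then $K_ov\ge0$. Moreover, for every law $\nu$ on three consecutive integers and every sublinear $2$-Lipschitz functional $\Phi$,*

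$$\sum_y(K_ov)(y)\,\Phi\big(\nu*(\ell_oG_y)\big)\ \gtrsim\ \sum_i(\nu*v)(i)\,\Phi(F_i).\tag{6}$$

*Proof.* The reflection $\theta\mapsto n-\theta$ exchanges $\ell_0$ and $\ell_1$. It sends $G_y$ to $G_{n-y}$ and $F_i$ to $F_{n+1-i}$, and $i\mapsto n+1-i$ carries $I$ to the corresponding interval for $n-z$. It therefore suffices to treat $o=1$. By translating $\Phi$, we may also assume that $\nu$ lives on $\{-1,0,1\}$.

*Step 1: a positive inverse of $T$.* For $0\le i\le n$, let $\kappa_i=\prod_{y=0}^{i-1}\frac{M-y}{M+y}$. This sequence is nonincreasing, and $\kappa_i\le\exp(-i(i-1)/M)$. For $\mu$ supported on $\{0,\dots,n\}$, define

$$(K\mu)(y)=\frac{2n}{(M+y)\kappa_{y+1}}\sum_{i>y}\kappa_i\mu(i),\qquad0\le y<n.$$

The map $K$ preserves nonnegativity and satisfies $\|K\mu\|_1\le n\|\mu\|_1$. Identity (2) can be written as

$$\frac{2n}{(M+y)\kappa_{y+1}}\,\ell_1G_y=\frac{F_{y+1}}{\kappa_{y+1}}-\frac{F_y}{\kappa_y}.$$

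Telescoping gives

$$\sum_y(K\mu)(y)\,\ell_1G_y=\sum_i\mu(i)F_i-\Big(\sum_i\kappa_i\mu(i)\Big)F_0.\tag{7}$$

Let $\bar w$ be the restriction of $w$ to $[z-\rho,z+\rho]$. Since

$$2n\kappa_i(T\bar w)(i)=\kappa_{i-1}(M-i+1)\bar w(i-1)-\kappa_i(M-i)\bar w(i),$$

another telescoping sum gives $KT\bar w=\bar w$. Define $K_1v=K(v\mathbf 1_I)$. Then $K_1v\ge0$ whenever $v\ge0$ on $I$. Also $w_1\mathbf 1_I\approx T\bar w$, so $K_1w_1\approx\bar w\approx w$.

*Step 2: undoing the shock with nonnegative weights.* Take $h$ from Lemma 2, and put $\bar v=v\mathbf 1_I$. For $i$ in the support of $\nu*\bar v$, the translate $h_i=\delta_i*h$ is supported on $[i-B,i]\subset[\rho+1,n]$. We have $\kappa_i/\kappa_{i-B}\ge(1-2n/M)^B\ge\frac12$. Hence, for $y<i$,

$$\sum_{k>y}\kappa_kh_i(k)\ge\kappa_i-\tfrac14\kappa_{i-B}>0,$$

and for $y\ge i$ the sum is zero. Thus $Kh_i\ge0$, even though $h_i$ is signed.

On the support of $h_i$ we have $\kappa_k\le\eta$. So (7) and Lemma 2, applied to the smooth measure $F_i$, give

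$$\sum_y(Kh_i)(y)\ \nu*(\ell_1G_y)\approx\nu*h*F_i\approx F_i.$$

Because the coefficients are nonnegative, sublinearity implies

$$\sum_y(Kh_i)(y)\,\Phi\big(\nu*(\ell_1G_y)\big)\gtrsim\Phi(F_i).$$

*Step 3: averaging.* Sum these inequalities with the nonnegative weights $(\nu*\bar v)(i)$. The coefficients on the left become $K(h*\nu*\bar v)$. Since $\bar v\approx v$ and $v$ is smooth, Lemma 2 gives $K(h*\nu*\bar v)\approx K\bar v=K_1v$. All values of $\Phi$ involved have absolute value at most $2(1+M/n)$. Replacing the coefficients on the left by $K_1v$, and $\bar v$ on the right by $v$, therefore has negligible cost. This proves (6). ∎

**Proof of Proposition 1.** Suppress $x$, and write $g=g(x)$. For $|y-z|\le\rho$, the belief $G_y$ has mass at most $\eta$ outside $\{1,\dots,L'\}$. The remaining $y$ have total $w$-weight at most $\eta$. On all supports involved, $|\ell_o|\le1+2M/n$. Thus (1) gives

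$$W^j_t(z)\gtrsim\sum_yw(y)\Big[\max_{u'}Q_t(\ell_1G_y,u')+Q_t(\ell_0G_y,g)\Big].$$

By (5), on $I$ we have

$$np\,w^+\le(z-2\rho-2)w^+\le nw_1\le(z+2\rho+2)w^+\le nw^+.$$

Hence $v=pw^+$, $v'=w_1-pw^+$ and $w_0$ all meet the conditions of Lemma 3. Also $K_1v+K_1v'\approx w\approx K_0w_0$.

Choose $u'=u$ on the part $K_1v$ and $u'=g$ on the part $K_1v'$. The second choice discards the surplus acceptances. We obtain

$$W^j_t(z)\gtrsim\sum_y\Big[(K_1v)(y)\,Q_t(\ell_1G_y,u)+(K_1v')(y)\,Q_t(\ell_1G_y,g)+(K_0w_0)(y)\,Q_t(\ell_0G_y,g)\Big].$$

For each executed action $a\in\{u,g\}$ and next state $x'$, apply (6) with $\nu=\nu_{x,a,x'}$ and $\Phi(\mu)=R(x,a)\mu(\mathbb Z)+U_{t+1}(x',\mu)$. The right side of (6) is linear in its weights. The $u$ term has weight $pw^+$, and the two $g$ terms have total weight $v'+w_0=(1-p)w^+$. By (2) and sublinearity,

$$\begin{aligned}\sum_i(\nu*w^+)(i)\Phi(F_i)&=\sum_y(\nu*w)(y)\frac{\Phi(F_y)+\Phi(F_{y+1})}2\\&\ge\sum_y(\nu*w)(y)\Phi(G_y)=R(x,a)+\sum_\xi\nu(\xi)W^j_{t+1}(x',z+\xi).\end{aligned}$$

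This proves (3) with error $n^{C-C_0j/4}$. Choose $C_0$ so that both this error and $3\eta$ are at most $n^{-2j}$.

For (4), note that $G_y$ is within $2\eta$ in norm of its conditioning on $[y-\rho,y+\rho]$. If $|y-z|\le\rho$, the conditioned law lies between $\delta_{z-2\rho}$ and $\delta_{z+2\rho}$ in the order $\preceq$. The other $y$ have weight at most $\eta$. Lemma 1 now gives (4) with error $3\eta$. ∎

### A.3 Theorem 1

Let $J$ be the least integer $\ge6$ with $n^J\ge16H/\varepsilon$. For large $n$ we have $J\le n^{1/7}$. In case (a), put $j_0=J$. In case (b), let $j_0$ be the smaller of $J$ and the least $j\ge6$ with $n^{j/3}\ge32/(\lambda\varepsilon^2)$. For a large enough constant in $\Lambda$,

$$\theta'-\theta\ge6\rho_{j_0},\qquad n\ge L'-L\ge12\rho_J,\qquad n^{j_0}\ge16/\varepsilon.$$

**Step 1: a perturbed benchmark.** Run an optimal observed-trust policy with ceiling $L$ and initial trust $\theta$, and call its trust process $\tilde\theta_t$. Divide time into phases $j=j_0,\dots,J$ of lengths $n^j$, stopping at time $H$. We maintain a margin $m_t$, equal to $4\rho_j$ at the start of phase $j$.

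At each step, draw $\xi_t$ from the prescribed law $\nu$, and update $\tilde\theta_t$ using a possibly modified increment $\tilde\xi_t$. Modifications occur only in phases $j<J$, and only while $m_t<8\rho_{j+1}$.

At such a step, let $i$ and $i+1$ be points of $\nu$-mass at least $\lambda$, and put $s_j=n^{-2j/3}\le\lambda$. If $\xi_t=i+1$, then with probability $s_j/\nu(i+1)$ set $\tilde\xi_t=i$ and increase the margin by one. In all other cases $\tilde\xi_t=\xi_t$. These draws continue even after $\tilde\theta_t$ reaches $0$.

At the end of a phase $j<J$, if the margin has reached $8\rho_{j+1}$, reduce it to $4\rho_{j+1}$. Otherwise declare *failure* and make no further modifications.

**Step 2: the perturbation costs little.** If $j_0=J$, nothing is modified and failure is impossible. Suppose $j_0<J$. In phase $j$, the margin increases with conditional probability $s_j$ at each step until it reaches its target. Since $8\rho_{j+1}\le n\le n^{j/3}/2$, Chebyshev's inequality for $\mathrm{Bin}(n^j,s_j)$ bounds the failure probability in this phase by $4n^{-j/3}$. The total failure probability is at most $8n^{-j_0/3}\le\varepsilon/4$.

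At each step, the conditional law of $\tilde\xi_t$ has $\chi^2$-divergence, and hence KL divergence, at most $2s_j^2/\lambda$ from $\nu$. By convexity, this remains true when the margin is not conditioned on. The chain rule bounds the KL divergence of the perturbed trajectory from the unperturbed one by

$$\sum_{j\ge j_0}n^j\cdot\frac{2s_j^2}\lambda\le\frac{4n^{-j_0/3}}\lambda\le\frac{\varepsilon^2}8.$$

By Pinsker's inequality, their total variation distance is at most $\varepsilon/4$. The total reward $\mathcal R\in[0,1]$ of the perturbed run therefore satisfies

$$\mathbb E[\mathcal R\,\mathbf 1\{\text{no failure}\}]\ge V^{\rm obs}_L(\theta)-\varepsilon/2.\tag{8}$$

**Step 3: an approximate supermartingale.** Let $V^g_t(x)$ be the value of always executing the fallback. Recommending $g$ achieves it at every trust level, so $W^j_t(x,z)\ge V^g_t(x)$ for all $z$.

Put $z_t=\tilde\theta_t+m_t$. Define $Y_t=0$ after failure. Otherwise, in phase $j$, define

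$$Y_t=\sum_{s<t}R(x_s,u_s)+\begin{cases}W^j_t(x_t,z_t),&\tilde\theta_t>0,\\V^g_t(x_t),&\tilde\theta_t=0.\end{cases}$$

Consider a step in phase $j$, before any end-of-phase adjustment. If $\tilde\theta_t=0$, the conditional expectation of $Y$ is unchanged.

If $\tilde\theta_t>0$, then (3) applies with $p=\tilde\theta_t/n$ and the benchmark's recommendation, since $4\rho_j\le m_t\le8\rho_J$. When $\tilde\theta_{t+1}>0$, we have $z_{t+1}\le z_t+\xi_t$ and use the monotonicity of $W^j$. When $\tilde\theta_{t+1}=0$, we use $W^j\ge V^g$. Thus the step raises $Y$ by at most $n^{-2j}$ in conditional expectation.

At the end of a phase, failure can only lower $Y$. In the absence of failure, (4), Lemma 1 and $\rho_j\le\rho_{j+1}$ give

$$W^j_t(x,z)\ge U_t(x,\delta_{z-2\rho_{j+1}})-n^{-2j}\ge W^{j+1}_t(x,z-4\rho_{j+1})-2n^{-2j}.$$

So the adjustment raises $Y$ by at most $2n^{-2j}$.

Finally, $z_0+2\rho_{j_0}\le\theta'$, so (4) and Lemma 1 give $V^{\rm hid}_{L'}(\theta')\ge Y_0-n^{-2j_0}$. All these errors sum to at most $4n^{-j_0}\le\varepsilon/4$. Since $Y_H=\mathcal R\,\mathbf 1\{\text{no failure}\}$, inequality (8) yields

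$$V^{\rm hid}_{L'}(\theta')\ge\mathbb E\,Y_H-\varepsilon/4\ge V^{\rm obs}_L(\theta)-\varepsilon.\qquad∎$$

### A.4 Theorem 2

Take $c\le1/40$ and $m=\lfloor n/8\rfloor$. The actions are $0$, which is the fallback, and $1$. Every increment is $d+\zeta$, where $\zeta\sim\mathrm{Bin}(2,\frac12)-1$.

**Step 1: the tasks.** A *round* consists of $m$ waiting steps with drift $0$, followed by a betting step. The betting step has drift $-\theta$ if action $1$ is executed, and drift $0$ otherwise.

Task (a) has $r=1$ round, and we put $k'=\theta'-\theta$. Task (b) has $r$ rounds, and we put $k'=L'-L$. In task (b), each round is preceded by a step with drift $2n$, which sends any positive trust to the ceiling. The first waiting step of the round then has drift $-\lfloor n/4\rfloor$ instead of $0$.

In both tasks $0\le k'\le k$. If trust is positive at the start of a round, then after $t\ge1$ waiting steps it equals $\theta+k'+S_t$, where $S_t$ is a sum of $t$ fresh copies of $\zeta$. These levels lie in $[n/4,L]\subset[n/4,3n/4]$, so no clipping occurs.

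After the rounds come $\lfloor n/2\rfloor$ final steps with drift $2n$, and then a payoff step. Let $N$ count the betting steps at which action $1$ was executed. The only reward is $\frac12+\beta N$, paid if action $1$ was executed in at least one final step. The constant $\beta\le1/(2r)$ is chosen below. The state records the time, the count $N$, and one flag.

**Step 2: observed trust.** Here $k'=0$. Recommend the bet exactly when $S_m\ge2$, and recommend action $1$ in all final steps. Trust never reaches $0$. For large $n$, each bet is recommended with probability at least $\frac13$, and is then accepted with probability at least $\frac12$. Hence

$$V_L^{\rm obs}(\theta)\ge\tfrac12+\beta r/6-2^{2-n/2}.\tag{9}$$

**Step 3: responses rarely rule out a fatal bet.** Condition on positive trust at the start of a round. Let $O$ be the responses made at the levels $\theta+k'+S_t$ for $1\le t<m$. All earlier observations are independent of $(S,O)$. Let

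$$E=\{-2k\le S_m\le-k-1\}.$$

On $E$, an executed bet sends trust to $0$. By Stirling's formula, each of the $k$ values in $E$ has probability at least $n^{-1/2}e^{-Ck^2/n}$. Thus $-\log\Pr(E)\le Ck^2/n$. Bayes' rule gives

$$\mathbb E[-\log\Pr(E\mid O)]=-\log\Pr(E)+\mathrm{KL}(P_O\,\|\,P_{O\mid E}).$$

Let $S'$ be an independent copy of $S$ conditioned on $E$. Given $S'_m$, the variable $S'_t+t$ is hypergeometric. So $S'_t$ has conditional mean $tS'_m/m$ and conditional variance at most $t/2$. It follows that $\mathbb E(S_t-S'_t)^2\le m+4k^2$.

For $q\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le6(p-q)^2$. Responses are independent given the path, so joint convexity of KL gives

$$\mathrm{KL}(P_O\,\|\,P_{O\mid E})\le\frac{6m(m+4k^2)}{n^2}.$$

Since $k^2\ge n$, we conclude that $\mathbb E[-\log\Pr(E\mid O)]\le C_1k^2/n$ for an absolute constant $C_1$, uniformly in $k'$. Set

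$$\beta=\min\Big\{\frac1{2r},\ \frac14e^{-12C_1k^2/n}\Big\}.$$

Markov's inequality gives $\Pr\big(\Pr(E\mid O)<4\beta\big)\le\frac1{12}$.

**Step 4: hidden trust.** The reward is at most $\frac12+\beta N-\frac12\mathbf 1\{\text{some bet sends trust to }0\}$. At most one bet can send trust to $0$, because that level is absorbing.

In a round that starts with positive trust, recommending the bet adds at most $\beta$ to this bound. The bet is executed and fatal with conditional probability at least $\Pr(E\mid O)/4$. Recommending the fallback contributes nothing, and neither does a round that starts at zero trust. Under any policy, each round therefore contributes at most

$$\mathbb E\big[(\beta-\Pr(E\mid O)/8)_+\big].$$

Now replace $\beta$ by half the value set in Step 3, so that $\Pr\big(\Pr(E\mid O)<8\beta\big)\le\frac1{12}$. The contribution of each round is then at most $\beta/12$, and

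$$V^{\rm hid}_{L'}(\theta')\le\tfrac12+\beta r/12.$$

Inequality (9) holds for this $\beta$ as well, so the gap is at least $\beta r/12-2^{2-n/2}$. For $k\le cn$ with $c$ small and $n$ large, this is at least

$$\frac{\beta r}{24}=\frac1{48}\min\Big\{\frac12,\ \frac r4e^{-12C_1k^2/n}\Big\}.$$

This proves (b). Taking $r=1$ and using $k^2\ge n$ to absorb the constant factor into the exponent proves (a). ∎
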